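# Uncertainty Compensation Attains the PSPACE-Hardness Threshold for Constrained Linear Systems with Matched Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much conservatism is unavoidable in computationally efficient control of constrained linear systems with matched uncertainties. The plants are continuous-time and stabilizable, with measured state and polytopic state constraints. The input and uncertainty sets are fixed, convex and compact, and the input can cancel the uncertainty with a margin. These two sets define an explicit constant $\kappa\ge1$, whose form depends on whether a rate bound on the uncertainty is known. Consider the maximal safe set over all causal controllers, shrunk by a factor $\theta$. For every $\theta>\kappa$, an uncertainty compensation-based model predictive controller is safe on this set, at a cost polynomial in the length and magnitudes of the plant data. For every $1\le\theta<\kappa$, certifying safety on this set for all plants is PSPACE-hard. When the input and uncertainty sets are rational polytopes, the barrier persists without certificates and with unlimited offline design: unless $\mathrm{PSPACE}\subseteq\mathrm{NP/poly}$, a family of stable plants admits no polynomial-size digital controllers that achieve such a $\theta$.

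## I. Introduction

Actuator limits and safety requirements must be respected even when the plant model is uncertain, and robust model predictive control (MPC) is a standard tool for this task. Its ideal form, min-max feedback MPC [1], optimizes over all causal policies, but the resulting programs grow exponentially with the horizon. **Tube and disturbance-feedback MPC** [2]–[4] restrict the policy, and thereby give up some initial states from which safe operation is possible. Much effort has gone into reducing this loss. This raises the question of how small any efficient method can make it.

**Uncertainty compensation** takes a simpler route: it estimates and cancels the matched uncertainty, and plans with the remaining control authority [5]–[7]. Tao, Zhao, Kolmanovsky and Hovakimyan [8] combined an $\mathcal L_1$ adaptive controller ($\mathcal L_1$AC) [9] with a nominal MPC, and called the result UC-MPC. They later added recursive feasibility and attenuation of unmatched disturbances [10]. These works give sufficient conditions for safety, but no comparison with the best possible controller. The architecture even appears wasteful. It permanently reserves authority for the whole range of the uncertainty, and it does not predict the uncertainty although a rate bound is known. In differential games, the same idea is Pontryagin's first direct method [11]. It is classically optimal against arbitrarily fast disturbances when the disturbance set is a Minkowski summand of the input set [12]. That result covers neither other shapes nor a known rate bound.

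**Complexity results** suggest that some loss is necessary. Two-stage robust linear programming is intractable [13], [14], verifying control invariance of a polytope is coNP-complete [15], and multistage robust problems with discrete decisions can be PSPACE-complete [16]. For two-stage covering problems with budgeted uncertainty, affine policies match the order of the hardness bound [17]. To our knowledge, no earlier result determines the unavoidable loss for prescribed input and uncertainty sets.

**Contribution:** This paper determines that loss exactly and shows that UC-MPC attains it. The setting is full state feedback and matched uncertainty, with fixed convex input and uncertainty sets that leave a cancellation margin. The loss is the worst case over plants of the factor by which the maximal safe set must be shrunk. With the constant $\kappa$ defined in (4), the results are as follows.

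- UC-MPC achieves every factor above $\kappa$ with a linear program of size polynomial in the length and magnitudes of the data.
- Certifying any factor below $\kappa$ is PSPACE-hard. This holds for every admissible pair of sets, including a single input with a known rate bound. Hence no polynomial-time robust MPC scheme has a better worst-case factor unless $\mathrm P=\mathrm{PSPACE}$.
- For rational polytopic sets, no polynomial-size digital controller has a better worst-case factor either, however it is designed, unless $\mathrm{PSPACE}\subseteq\mathrm{NP/poly}$.

The first result adapts the ideas of [8], [11], [12]. The matching lower bounds are the main contribution.

*Notations:* $\|\cdot\|$ is the $\infty$-norm of a vector or matrix, and $\Omega(\rho)=\{z:\|z\|\le\rho\}$. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference, and $B^\dagger=(B^\top B)^{-1}B^\top$. Vector inequalities are componentwise. A *formula* is a closed prenex quantified Boolean formula with a 3-CNF matrix. Deciding its truth is PSPACE-complete. NP/poly is nondeterministic polynomial time with polynomial advice that depends only on the input length.

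## II. Problem Statement

Consider the system
$$\dot x(t)=Ax(t)+B\big(u(t)+f(t,x(t))\big),\qquad x(0)=x_0,\tag{1}$$
with measured state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$, subject to
$$x(t)\in\mathcal X,\qquad u(t)\in\mathcal U,\qquad\forall t\ge0.\tag{2}$$
We write $d(t)=-f(t,x(t))$ for the input that would cancel the uncertainty.

**Assumption 1.** The sets $\mathcal U,\mathcal D\subset\mathbb R^m$ are convex and compact, $0\in\mathcal D$, and $0$ is an interior point of $\mathcal V\triangleq\mathcal U\ominus\mathcal D$. The admissible uncertainties are the functions $f$ satisfying, for all arguments,
$$-f(t,x)\in\mathcal D,\qquad\|f(t,x)-f(\tau,z)\|\le L_f\|x-z\|+l_f|t-\tau|,\tag{3}$$
where $L_f\in[0,\infty)$ and $l_f\in(0,\infty]$ are known. The value $l_f=\infty$ means that (3) holds with some finite but unknown constant.

The data $m,\mathcal U,\mathcal D,L_f,l_f$ are fixed throughout, and $b_f\triangleq\max_{d\in\mathcal D}\|d\|$. The plant and its state constraints vary.

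**Assumption 2.** An *instance* consists of rational matrices $A,B,K_x$, a polytope $\mathcal X$ given by rational inequalities, and an integer $\nu$. The matrix $B$ has full column rank, $A_m\triangleq A+BK_x$ is Hurwitz, and $\Omega(1/\nu)\subseteq\mathcal X\subseteq\Omega(\nu)$. Moreover, $\nu$ bounds the bit length of the data and the numbers
$$\|A\|,\quad\|B\|,\quad\|B^\dagger\|,\quad\|K_x\|,\quad\int_0^\infty\|e^{A_mt}\|\,dt.$$

Initial states supplied to an algorithm are rational, of bit length at most $\nu$. For instances, "polynomial" means polynomial in $\nu$. Counting magnitudes in $\nu$ ensures that hardness does not come from exponentially bad conditioning.

A *controller* is any deterministic causal law for which the closed loop is well posed. It may be nonlinear, have memory, and even read $d$ up to the present time. Causality means that two state-independent uncertainties that agree on $[0,t]$ produce the same input on $[0,t]$. A controller is *safe from $x_0$* if (2) holds for every admissible $f$. The *maximal safe set* $\mathcal F^\star$ consists of the states from which some controller is safe.

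**Definition 1.** A *certifier of ratio* $\theta\ge1$ is an algorithm that, given an instance and $x_0$, accepts whenever $\theta x_0\in\mathcal F^\star$, and accepts only if $x_0\in\mathcal F^\star$.

*Remark 1.* A recursively feasible robust MPC scheme whose feasible set always contains $\theta^{-1}\mathcal F^\star$ gives such a certifier: run its design procedure and test its initial optimization problem for feasibility.

We also consider controllers that carry no certificate, such as trained neural networks.

**Definition 2.** A *digital controller of size $s$* is a Boolean circuit with at most $s$ gates and inputs, together with positive integers $s_1,s_2\le s$. It is evaluated with period $1/s_1$. It receives $x_0$, its memory bits (initially zero), and a measurement $y\in2^{-s_2}\mathbb Z^n$ with $\|y-x\|\le2^{-s_2}$. It returns new memory bits and a rational input, which is held until the next sample. It has *ratio $\theta$* on an instance if it is safe, for all such measurements, from every $x_0$ of bit length at most $\nu$ with $\theta x_0\in\mathcal F^\star$.

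The goal is to find the best ratio attainable with polynomial resources in each of these two senses.

## III. Overview of the Main Results

Define
$$\kappa\triangleq\begin{cases}\min\{s\ge0:\ \mathcal U\subseteq d+s\mathcal V\ \text{ for some }d\in\mathcal D\},&l_f<\infty,\\[2pt]\min\{s\ge0:\ \mathcal U\subseteq\mathcal D\oplus s\mathcal V\},&l_f=\infty.\end{cases}\tag{4}$$
Assumption 1 and $\mathcal D\oplus\mathcal V\subseteq\mathcal U$ give $1\le\kappa<\infty$. Assumptions 1 and 2 are in force in the following theorems. The polynomials may depend on $\theta$ and on the fixed data.

**Theorem 1.** *For every $\theta>\kappa$, there is a polynomial-time certifier of ratio $\theta$. It solves one linear program, and the UC-MPC of Section IV is safe from every state that it accepts. Every instance also has a digital controller of ratio $\theta$ and polynomial size.*

**Theorem 2.** *For every $1\le\theta<\kappa$, there is a polynomial-time map from formulas $\varphi$ to instances and initial states $x_0$ such that*
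$$\varphi\text{ true}\ \Rightarrow\ x_0\notin\mathcal F^\star,\qquad\varphi\text{ false}\ \Rightarrow\ \theta x_0\in\mathcal F^\star.\tag{5}$$
*The instance depends only on the length $|\varphi|$. It has $A$ Hurwitz, $K_x=0$, and $\nu$ polynomial in $|\varphi|$. In particular, a polynomial-time certifier of ratio $\theta$ would imply $\mathrm P=\mathrm{PSPACE}$.*

**Theorem 3.** *Let $\mathcal U$ and $\mathcal D$ be rational polytopes and let $1\le\theta<\kappa$. If the instances of Theorem 2 have digital controllers of ratio $\theta$ and polynomial size, then $\mathrm{PSPACE}\subseteq\mathrm{NP/poly}$.*

The restriction to matched uncertainty in Theorem 1 cannot be removed.

**Corollary 1.** *Replace (1) by $\dot x=Ax+Bu+B_uw$, where $u$ and $w$ are scalar, $|u|\le1$, $w$ is measurable with $|w|\le1$, and $B_u^\top B=0$. Unless $\mathrm P=\mathrm{PSPACE}$, this class has no polynomial-time certifier of any constant ratio.*

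*Remark 2.* The first implication in (5) holds even against controllers that read $d$. The second is proved with a controller that uses only past states and inputs. The threshold is therefore the same under both information patterns.

*Remark 3.* The lower bounds concern the worst case over plants of growing state dimension. The hard instances have stable uncontrollable modes and a nonsymmetric $\mathcal X$. On a particular plant, another method may well outperform UC-MPC.

## IV. UC-MPC with a Guaranteed Ratio

Let $\mathcal F_{\rm n}$ be the set of initial states from which the nominal system $\dot x=Ax+Bv$ can be kept in $\mathcal X$ forever by a measurable input $v(t)\in\mathcal V$. This set is convex and contains the origin.

**Lemma 1.** $\mathcal F^\star\subseteq\kappa\mathcal F_{\rm n}$.

We next specify a version of the architecture of [8] that recovers almost all of $\mathcal F_{\rm n}$. Fix a rational $\varepsilon\in(0,1/2)$ and a rational polytope $\mathcal V_\varepsilon$ with
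$$(1-2\varepsilon)\mathcal V\subseteq\mathcal V_\varepsilon\subseteq(1-\varepsilon)\mathcal V.$$
For $\delta$ the reciprocal of a positive integer, take the sampling time $T=\delta^2$, the filter bandwidth $k_f=1/\delta$, and the horizon $N=2\nu/\delta^3$.

The **nominal MPC** has an arbitrary cost and, for $0\le i<N$, the constraints
$$\begin{gathered}x_{\rm n}^0=x_0,\qquad x_{\rm n}^N=0,\qquad x_{\rm n}^i\in(1-\varepsilon)\mathcal X,\qquad v^i\in\mathcal V_\varepsilon,\\ \big\|(x_{\rm n}^{i+1}-x_{\rm n}^i)/T-Ax_{\rm n}^i-Bv^i\big\|\le\delta.\end{gathered}\tag{6}$$
At the next sample, the problem is solved from $x_{\rm n}^1$. Shifting the previous solution and appending zeros shows recursive feasibility. Let $x_{\rm n}(t)$ interpolate the resulting nominal states linearly, and let $v(t)$ be the piecewise-constant nominal input.

The **$\mathcal L_1$AC** is that of [8], with predictor matrix $-I$ and equal bandwidths:
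$$\begin{aligned}\dot{\hat x}&=Ax+Bu+\hat\sigma-\tilde x,\qquad\tilde x=\hat x-x,\quad\hat x(0)=x_0,\\ \hat\sigma(t)&=-\tilde x(iT)/(e^T-1),\qquad t\in[iT,(i+1)T),\\ \dot u_{\rm a}&=-k_f(u_{\rm a}+B^\dagger\hat\sigma),\qquad u_{\rm a}(0)=0.\end{aligned}\tag{7}$$
The applied input is
$$u=v+K_x(x-x_{\rm n})+u_{\rm a}.\tag{8}$$

**Lemma 2.** *If $1/\delta$ exceeds a suitable polynomial in $\nu$, then (6) is feasible for every $x_0\in(1-2\varepsilon)\mathcal F_{\rm n}$. Whenever (6) is feasible, the controller (6)–(8) is safe from $x_0$, and so is a digital controller of size polynomial in $\nu$ and $1/\delta$.*

The proofs are in the appendix. Theorem 1 follows by choosing $1-2\varepsilon\ge\kappa/\theta$ and accepting exactly when (6) is feasible. Indeed, by Lemma 1, $\theta x_0\in\mathcal F^\star$ implies $x_0\in(1-2\varepsilon)\mathcal F_{\rm n}$.

*Remark 4.* For a given $\varepsilon$, the design uses neither $L_f$ nor $l_f$. The same controller thus approaches both thresholds in (4).

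## V. Hardness Below the Threshold

We reduce formulas to a finite linear game, which the appendix realizes by a stable time-invariant plant.

### A. The Threshold as a Convexity Gap

A known rate bound lets the controller switch several times while the uncertainty barely moves. To model this, set $p=m+1$ if $l_f<\infty$ and $p=1$ otherwise. Define
$$\mathbf U=\mathcal U^p,\qquad\mathbf D=\{(d,\dots,d):d\in\mathcal D\}\subset\mathbb R^{pm},$$
$$H(q)=\max_{\mathbf u\in\mathbf U}q^\top\mathbf u-\max_{\mathbf d\in\mathbf D}q^\top\mathbf d.$$
The number $H(q)$ is the progress that the controller can guarantee in direction $q$.

**Lemma 3.** *For every $\theta_1<\kappa$, there are rational vectors $q_1,\dots,q_J$, with $J$ a power of two, such that $H(q_j)\le1$ for all $j$, while their mean $\bar q$ satisfies $H(\bar q)>\theta_1$.*

An uncertainty that opposes the relevant $q_j$ limits the progress to one. An uncertainty uncorrelated with $j$ concedes more than $\theta_1$. We will arrange that the uncertainty can profit from such correlation only by committing to an interactive proof of $\varphi$.

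### B. Commitments and Bets

Consider finitely many variables with finite alphabets. A *$K$-local distribution* $\mu$ assigns a probability distribution $\mu_W$ to the values of each set $W$ of at most $K$ variables, consistently under marginalization [23]. Probabilities and expectations involving at most $K$ variables at a time are then well defined. Every assignment $\Pi$ of all the variables defines such a $\mu$. We write $\Pi_I$ for the values on a tuple $I$.

**Lemma 4.** *Fix $\epsilon\in(0,1)$ and an integer $\ell\ge1$. There are integers $K,\Lambda$ and a polynomial-time algorithm that constructs from $\varphi$:*

- *variables with polynomial-size alphabets, including "coins" $\rho_1,\dots,\rho_R$ with values in a finite field $\mathbb F$;*
- *for each round $r\le R$, an explicit rational distribution of "queries" $I$, which are tuples of fewer than $K$ variables;*
- *a function $\mathrm{viol}$, a weighted fraction of failed tests, where each test reads at most two variables.*

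*Only the predicates of the tests depend on more than $|\varphi|$. The following properties hold.*

*(a) If $\varphi$ is true, each coin sequence extends to an assignment with $\mathrm{viol}=0$, in such a way that the values queried in round $r$ depend only on $\rho_1,\dots,\rho_{r-1}$.*

*(b) Let $\varphi$ be false. Suppose each query $I$ of each round $r$ is given a list $\mathcal L_{r,I}$ of at most $\ell$ strings of values. There are sets $\mathcal B_r\subseteq\mathbb F$, depending only on $\varphi$ and the lists of round $r$, such that $|\mathcal B_r|\le\epsilon|\mathbb F|$ and every $K$-local distribution $\mu$ satisfies*
$$\mathbb E_{r,I}\,\Pr\nolimits_\mu\big[\Pi_I\in\mathcal L_{r,I},\ \rho_r\notin\mathcal B_r\big]\le\epsilon+\Lambda\,\mathbb E_\mu\mathrm{viol},\tag{9}$$
*where $r$ is uniform.*

The proof builds on arithmetization [18], [19] and assignment testers [21], [22]. Combining interactive proofs with local tests goes back to [20], and our conditioning step is in the spirit of [24]. The extra difficulty here is that (9) must hold even if the uncertainty commits in only a small fraction of the rounds, of its own choosing. This property is what yields the exact constant $\kappa$.

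### C. A Finite Linear Game

**Lemma 5.** *Fix $1<\theta_1<\kappa$. From $\varphi$, one can construct in polynomial time rational matrices $G_1,\dots,G_S$ with $pm$ columns and a rational vector $c\ge0$, all with polynomially bounded entries. The matrices depend only on $|\varphi|$. With*
$$z=\sum_{s=1}^SG_s(\mathbf u_s-\mathbf d_s),\tag{10}$$
*the following properties hold.*

*(a) Let $\varphi$ be true, and let any rule choose $\mathbf u_s\in\mathbf U$ as a function of $\mathbf d_1,\dots,\mathbf d_s$. Then some sequence, whose terms are zero or extreme points of $\mathbf D$, gives $\min_i(z+\alpha c)_i\le1$ for all real $\alpha$.*

*(b) If $\varphi$ is false, some rule gives $\min_i(z+c)_i\ge\theta_1$ for all sequences in $\mathbf D$. Using only $\mathbf d_1,\dots,\mathbf d_{s-1}$, this rule prescribes either the input $\mathbf u_s\in\mathbf U$ or the net input $\mathbf u_s-\mathbf d_s\in\mathcal V^p$.*

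In (b), the controller extracts short lists from the observed uncertainty by Bessel's inequality, as in long-code analyses [25]. It then places a fair bet on the event $\rho_r\in\mathcal B_r$. Such bets take the place of randomness, as in game-theoretic probability [26].

## VI. Case Study

The threshold can be evaluated in closed form for common actuator models.

### A. Box Constraints

Let $\mathcal U=\prod_j[-\bar u_j,\bar u_j]$ and $\mathcal D=\prod_j[-b_j,b_j]$ with $b_j<\bar u_j$. The half-widths of $\mathcal V$ are $\bar u_j-b_j$, so
$$\kappa=\max_j\frac{\bar u_j}{\bar u_j-b_j}\quad(l_f<\infty),\qquad\kappa=1\quad(l_f=\infty).$$
The second value recovers the classical losslessness. The first shows that the benefit of a known rate bound cannot be secured efficiently in the worst case, unless $\mathrm P=\mathrm{PSPACE}$.

The flight control example of [8] has $\bar u=(25,22)$, and its uncertainty bounds on the state constraint set are $b=(4.32,1.62)$. Without the unmatched disturbance, $\kappa=25/20.68\approx1.209$. A sufficiently fast UC-MPC is therefore safe on $0.82\,\mathcal F^\star$ for every instance with these sets. Certifying safety on $0.83\,\mathcal F^\star$ for all such instances is PSPACE-hard.

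### B. A Thrust Magnitude Constraint

Let $\mathcal U$ be the Euclidean unit disc, let $\mathcal D=[-b,b]^2$ with $b<1/\sqrt2$, and let $l_f=\infty$. Then
$$\mathcal V=\{v:(|v_1|+b)^2+(|v_2|+b)^2\le1\},\qquad\kappa=\frac{1-b}{\sqrt{1-b^2}-b}.$$
To verify this, take $u$ on the unit circle with $u_1\ge u_2\ge0$. If $u_2\ge b$, then $u-(b,b)\in\mathcal V$. Otherwise $u=(b,u_2)+(u_1-b,0)$ with $0\le u_1-b\le1-b$. The point $(1,0)$ requires the stated factor. For $b=0.6$, the threshold is exactly $2$.

## VII. Conclusion

For linear systems with measured state and matched uncertainty that can be canceled with a margin, UC-MPC approximates the maximal safe set within any factor above $\kappa$. Certifying any smaller factor is PSPACE-hard. For rational polytopic sets, and unless $\mathrm{PSPACE}\subseteq\mathrm{NP/poly}$, the same threshold applies to all polynomial-size digital controllers. Under these complexity assumptions, a better guarantee must rely on additional structure in the plant, the constraints or the uncertainty.

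## Appendix

We begin with an elementary bound and two auxiliary lemmas.

Given a period $T$, let $\bar d=0$ on $[0,T)$. On $[iT,(i+1)T)$ with $i\ge1$, let $\bar d$ be the average of $d$ over $[(i-1)T,iT]$. Then
$$\bar d(t)\in\mathcal D,\qquad\Big\|\int_0^t(\bar d-d)\Big\|\le b_fT.\tag{11}$$
This is immediate for $t<T$. For $t=(i+\sigma)T$ with $i\ge1$ and $\sigma\in[0,1)$, the integral equals $-(1-\sigma)\int_{(i-1)T}^{iT}d-\int_{iT}^td$.

Distances between strings are relative Hamming distances. The distance to the empty set is one.

**Lemma 6** ([27]; [21], [22]). *There are absolute constants $\delta_0,\epsilon_0\in(0,1)$ with the following properties.*

*(a) For every message length, one can construct in polynomial time a binary linear code with relative distance at least $\delta_0$.*

*(b) A polynomial-time algorithm converts any Boolean circuit into a list of tests. Each test reads two symbols from the input bits and some auxiliary variables over a constant-size alphabet. Every accepted input has an extension that passes all tests. Every extension of an input at distance $\Delta$ from the accepted set fails at least a fraction $\epsilon_0\Delta$ of the tests.*

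A *history* $h_r=(P_1,\rho_1,\dots,\rho_{r-1},P_r)$ consists of messages $P_s$ and coins $\rho_s\in\mathbb F$. Its prefixes are denoted by $h_s$.

**Lemma 7.** *Fix $\delta\in(0,1)$. There are a number of rounds $R\ge1/\delta$, a prime field $\mathbb F$ and a message length, all of polynomial size and determined by $|\varphi|$, and a polynomial-time notion of valid history, such that:*

*(a) If $\varphi$ is true, each $P_r$ can be chosen as a function of $\rho_1,\dots,\rho_{r-1}$ so that all resulting histories are valid.*

*(b) If $\varphi$ is false, each history $h$ has a set $\mathrm{Bad}(h)\subseteq\mathbb F$ of size at most $\delta|\mathbb F|$, such that every valid $h_r$ has at most $\delta R$ indices $s<r$ with $\rho_s\notin\mathrm{Bad}(h_s)$.*

*Proof.* We use the arithmetization of [19]. Start from the usual product polynomial that agrees with the matrix of $\varphi$ on Boolean points. Write $g^0,g^1$ for the restrictions of a polynomial $g$ to $y_j=0,1$. Eliminate the quantifiers from the inside out, using $g^0g^1$ for $\forall y_j$ and $g^0+g^1-g^0g^1$ for $\exists y_j$. Before each elimination, linearize every variable in turn by $g\mapsto(1-y_j)g^0+y_jg^1$.

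In reverse order, this gives polynomials $g_0,\dots,g_{n_g}$. The polynomial $g_0$ is the constant truth value of $\varphi$, and $g_{n_g}$ can be evaluated in polynomial time. Each value $g_i(y)$ is an explicit function of $y$ and of the values of $g_{i+1}$ at two points. Both $n_g$ and all total degrees are bounded by a polynomial $n_0$ in $|\varphi|$. Take $R=\lceil n_0/\delta\rceil$ and the least prime $|\mathbb F|\ge2Rn_0/\delta$.

The protocol keeps a growing list of claims of the form $g_i(y)=a$, and calls $i$ the level of the claim. The initial claim is $g_0(0)=1$. No claim is ever discarded. In each round, the following is done in parallel for every level $i<n_g$ that has claims.

1. Let $\gamma_i$ be the interpolating curve that passes, at parameters $1,2,\dots$, through the two points needed by each claim of level $i$.
2. The message supplies a univariate polynomial $P_{r,i}$ of degree at most $2Rn_0$. It is checked that all claims of level $i$ follow if $P_{r,i}$ is used in place of $g_{i+1}\circ\gamma_i$.
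3. After the coin $\rho_r$, the claim $g_{i+1}(\gamma_i(\rho_r))=P_{r,i}(\rho_r)$ is added.

Each level holds at most $R$ claims, so $\deg\gamma_i<2R$. A history is valid if all its checks pass and all its claims of level $n_g$ are true. Prefixes of valid histories are valid. Sending the true restrictions proves (a).

For (b), let $h_r$ be valid. Since the initial claim is false, there is a largest level $i$ with a false claim, and $i<n_g$. The check at this level passes, so $P_{r,i}\ne g_{i+1}\circ\gamma_i$. Let $\mathrm{Bad}(h_r)$ be the set on which these polynomials agree. It has at most $2Rn_0\le\delta|\mathbb F|$ elements. For invalid histories, let $\mathrm{Bad}$ be empty.

The largest level with a false claim never decreases, and it increases whenever $\rho_s\notin\mathrm{Bad}(h_s)$. In a valid history, this happens fewer than $n_g\le\delta R$ times. ∎

### A. Proof of Lemma 1

Take a controller that is safe from $x_0$. It suffices to find a nominal trajectory from $x_0$ in $\mathcal X$ with input in $\kappa\mathcal V$. Dividing it by $\kappa\ge1$ then gives $x_0/\kappa\in\mathcal F_{\rm n}$.

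If $l_f<\infty$, apply the constant uncertainty $f=-d$, where $d$ attains (4). The net input $u-d$ lies in $\kappa\mathcal V$, as required.

If $l_f=\infty$, fix $h>0$ and construct a signal $d$ recursively, starting with $d=0$ on $[0,h]$. Once $d$ is defined on $[0,ih]$, causality determines the average $u_i\in\mathcal U$ of the input over $[(i-1)h,ih]$. Choose $d_i\in\mathcal D$ with $u_i-d_i\in\kappa\mathcal V$, and extend $d$ linearly to $d((i+1)h)=d_i$. This signal is admissible.

Set $v_h=u_i-d_i$ on $[(i-1)h,ih)$. Telescoping gives $\int_0^t(u-d-v_h)=O(h)$, uniformly in $t$. Hence the closed-loop state satisfies
$$x_h(t)=x_0+\int_0^t(Ax_h+Bv_h)+O(h),\qquad x_h(t)\in\mathcal X.$$
The functions $x_h$ are uniformly Lipschitz. Along a sequence $h\to0$, they converge locally uniformly, and $v_h$ converges weak-* to a function with values in the convex compact set $\kappa\mathcal V$. The limit is the required trajectory. ∎

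### B. Proof of Lemma 2

Write $O_\nu(\delta)$ for a quantity bounded by $\delta$ times a fixed polynomial in $\nu$.

*Feasibility.* Take a nominal trajectory $(x,v)$ from $x_0$ with values in $(1-2\varepsilon)(\mathcal X\times\mathcal V)$. Multiply it by $1-t/(NT)$ on $[0,NT]$. The new pair stays in the same set and ends at zero. It satisfies the nominal equation with a defect of at most $\nu/(NT)=\delta/2$. Sampling the state and averaging the input adds a defect $O_\nu(T)$, which is at most $\delta/2$ for small $\delta$. Thus (6) is feasible.

*Tracking.* By (6), the defect $r=\dot x_{\rm n}-Ax_{\rm n}-Bv$ is $O_\nu(\delta)$. Suppose that on an interval starting at zero,
$$u=v+K_xe+\bar u_{\rm a}+r',\qquad e=x-x_{\rm n},\tag{12}$$
where $\bar u_{\rm a}\in\mathcal D$, and both $r'$ and $\zeta(t)=\int_0^t(\bar u_{\rm a}-d)$ are $O_\nu(\delta)$. Variation of constants for $e-B\zeta$ gives
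$$e(t)=B\zeta(t)+\int_0^te^{A_m(t-s)}\big(A_mB\zeta+Br'-r\big)(s)\,ds=O_\nu(\delta).$$
For $1/\delta$ above a polynomial in $\nu$, we obtain $e\in\varepsilon\mathcal X$ and $K_xe+r'\in\varepsilon\mathcal V$. Therefore $x\in\mathcal X$ and $u\in\mathcal V\oplus\mathcal D\subseteq\mathcal U$ on this interval. It remains to verify (12).

*The $\mathcal L_1$AC.* From (7), $\dot{\tilde x}=-\tilde x+\hat\sigma+Bd$, and hence
$$\tilde x((i+1)T)=\int_0^Te^{-(T-s)}Bd(iT+s)\,ds.$$
Since $Te^{-(T-s)}/(e^T-1)\in[e^{-2T},1]$, we have $\|B^\dagger\hat\sigma+\bar d\|\le2Tb_f$. Let $\bar u_{\rm a}$ be the response of the filter $k_f/(s+k_f)$ to $\bar d$. It lies in $\mathcal D$ by convexity, and $\|u_{\rm a}-\bar u_{\rm a}\|\le2Tb_f$. Moreover, $\int_0^t(\bar u_{\rm a}-\bar d)=-\bar u_{\rm a}(t)/k_f$. Together with (11), this proves (12).

*The digital controller.* Use one solution of (6), followed by zeros, and measurements $y^i$ of accuracy $\delta^3$. Apply
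$$u^i=v^i+K_x(y^i-x_{\rm n}^i)+\hat d^i,$$
rounded to accuracy $\delta$, where $\hat d^0=0$ and
$$\hat d^i=u^{i-1}-B^\dagger\big((y^i-y^{i-1})/T-Ay^{i-1}\big).$$
If (2) holds before time $iT$, integrating (1) gives $\hat d^i=\bar d(iT)+O_\nu(\delta)$. Then $u^i$ is polynomially bounded, and $x$ and $x_{\rm n}$ move by $O_\nu(T)$ during the next period. Thus (12) holds during that period with $\bar u_{\rm a}=\bar d$. Induction proves safety.

The controller stores one measurement, one input and a counter that stops at $N$. Its computations, including the solution of (6), take polynomial time. It therefore has a circuit of polynomial size. ∎

### C. Proof of Lemma 3

We have
$$\mathbf V\triangleq\mathbf U\ominus\mathbf D=\mathcal V^p=\{\mathbf v:q^\top\mathbf v\le H(q)\ \text{for all }q\}.$$
The inclusion $\mathbf U\subseteq\mathbf D\oplus s\mathbf V$ says that any $p$ of the compact convex sets $\mathcal D\cap(u-s\mathcal V)$, $u\in\mathcal U$, have a common point. For $p=m+1$, Helly's theorem shows that this is equivalent to all of them having a common point. In both cases of (4), the least such $s$ is therefore $\kappa$. In terms of support functions, $\kappa$ is the maximum of $H$ over the polar $\mathbf V^\circ$.

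The function $H$ is continuous and positively homogeneous. It is positive away from zero because $0$ is interior to $\mathbf V$. The set $Q=\{H\le1\}$ is thus compact, contains zero, and has polar $\mathbf V$. The bipolar theorem gives $\mathbf V^\circ=\operatorname{conv}Q$.

Write a maximizer of $H$ over $\mathbf V^\circ$ as a convex combination of points of $Q$. Approximate these points by rational points of $Q$, which are dense in $Q$ by homogeneity and continuity. Approximate the weights by dyadic rationals, and repeat each point according to its weight. Continuity of $H$ completes the proof. ∎

### D. Proof of Lemma 4

The constant $\eta\in(0,1/2)$ will be chosen at the end as a function of $\epsilon$ alone. Set
$$M=\lceil2\ell/\eta\rceil,\qquad n_1=\lceil1/\eta\rceil,$$
and fix a positive rational $\delta\le\min\{\eta,\epsilon/M\}$. Choose an integer $k$ such that
$$M^3e^{-\delta_0k/8}<\ell,\qquad\ell(1-\eta)^k\le\eta^2,\tag{13}$$
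and let $K=n_1(2k+1)$.

*Step 1: Construction.* Apply Lemma 7 with this $\delta$. Write formulas, coins and histories as binary strings of a common length, and let $E$ be the code of Lemma 6(a). Besides the coin variables, introduce for each $r$ a block $Y_r$ of bits, intended to hold $E(h_r)$. Define
$$Z_r=Y_1\,E(\rho_1)\,Y_2\cdots E(\rho_{r-1})\,Y_r.$$
This string has $2r-1$ blocks of equal length, and each of its bits is a function of one variable. Let $\mathcal Z_r$ be the set of such strings that encode a valid history of $\varphi$, together with its prefixes and coins.

Consider the polynomial-size circuit that accepts exactly the following inputs: $2r-1$ copies of $E(\varphi')$, for a formula $\varphi'$ of length $|\varphi|$, followed by a string that encodes in this way a valid history $h_r$ of $\varphi'$. Apply Lemma 6(b), and add its auxiliary variables to our variables. Substitute copies of $E(\varphi)$ for the first half of the input and $Z_r$ for the second half. Where a test reads a substituted constant, let it read and ignore the first bit of $Y_r$ instead. These are the tests of round $r$. Only their predicates depend on more than $|\varphi|$.

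Accepted inputs with $\varphi'\ne\varphi$ are at distance at least $\delta_0/2$. With $\epsilon_1=\epsilon_0\delta_0/2$, every assignment therefore satisfies
$$\text{fraction of failed tests in round }r\ \ge\ \epsilon_1\operatorname{dist}(Z_r,\mathcal Z_r).\tag{14}$$
Let $\mathrm{viol}$ be the average of the left side over $r$.

Define a distribution $\mathsf p_r$ on variables as follows. With probability $1/2$, take the variable behind a uniform position of $Z_r$. Otherwise, take one of the two variables of a uniform test of round $r$, each with equal probability. A query of round $r$ consists of $k$ independent samples from $\mathsf p_r$, followed by $k$ independent uniform bits of $Y_r$. There are polynomially many queries.

They involve only $Y_1,\dots,Y_r$, the coins before $\rho_r$, and the auxiliary variables of round $r$. Lemmas 6(b) and 7(a) now give (a).

*Step 2: The sets $\mathcal B_r$.* Let $\varphi$ be false. A string of values on a query *fits* a history $h_r$ if its last $k$ entries differ from the corresponding bits of $E(h_r)$ in fewer than $\delta_0k/4$ places. Let $\mathcal M_r$ consist of the histories $h_r$ that, with probability at least $\eta$ over $I$, are fitted by some member of $\mathcal L_{r,I}$.

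We claim that $|\mathcal M_r|<M$. One string can fit two distinct histories only if their codewords differ in fewer than $\delta_0k/2$ sampled places. By the Chernoff bound, this has probability at most $e^{-\delta_0k/8}$. Among any $M$ histories, the expected number fitted by the list is therefore at most $\ell+M^3e^{-\delta_0k/8}<2\ell$. For $M$ members of $\mathcal M_r$, it would be at least $M\eta\ge2\ell$. This proves the claim. Define
$$\mathcal B_r=\bigcup_{h\in\mathcal M_r}\mathrm{Bad}(h).$$
Then $|\mathcal B_r|\le M\delta|\mathbb F|\le\epsilon|\mathbb F|$.

*Step 3: Reduction to two rounds.* Fix $\mu$. Let $\alpha$ be the left side of (9), and let $\beta=\mathbb E_\mu\mathrm{viol}$. Draw $n_1$ independent pairs $(r_j,I_j)$. Then draw from $\mu$ the values of all variables in the $I_j$ and of all coins $\rho_{r_j}$. At most $K$ variables are involved. Let $\mathcal E_j$ be the event in (9) for the $j$th pair. The second moment of $n_1^{-1}\sum_j\mathbf 1_{\mathcal E_j}$ is at least $\alpha^2$, so
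$$\alpha^2\le\frac1{n_1}+\frac1R+2\Pr[\mathcal E_1\cap\mathcal E_2,\ r_1<r_2].\tag{15}$$

*Step 4: Conditioning on the second query.* Let $\mathcal H_i$ record $r_2$, the first $i$ variables of $I_2$, and their values. Call $\mathcal H_i$ *frozen* if
$$\mathbb E_{X\sim\mathsf p_{r_2}}\max_a\Pr\nolimits_\mu[X=a\mid\mathcal H_i]\ge1-\eta.$$
Let $\tau$ be the first $i\in\{0,\dots,k-1\}$ for which $\mathcal H_i$ is frozen, and let $\tau=\infty$ if there is none.

Let $\pi_i$ be the $\mu$-probability of the values recorded in $\mathcal H_i$. If $\mathcal H_i$ is not frozen, then
$$\mathbb E[\pi_{i+1}\mid\mathcal H_i]=\pi_i\,\mathbb E_X\sum_a\Pr\nolimits_\mu[X=a\mid\mathcal H_i]^2\le(1-\eta)\pi_i.$$
Hence $\mathbb E[\pi_k\mathbf 1_{\tau=\infty}]\le(1-\eta)^k$. By Markov's inequality and (13), $\Pr[\tau=\infty,\ \pi_k>\eta/\ell]\le\eta$.

Given $(r_2,I_2)$, the event $\mathcal E_2$ allows at most $\ell$ strings of values for the first $k$ variables. Thus $\Pr[\mathcal E_2,\ \pi_k\le\eta/\ell]\le\eta$, and consequently
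$$\Pr[\mathcal E_2,\ \tau=\infty]\le2\eta.\tag{16}$$

*Step 5: Decoding.* Condition on $\tau<\infty$ and on $\mathcal H=\mathcal H_\tau$, and write $r=r_2$. By consistency of $\mu$, the pair $(r_1,I_1)$ keeps its original distribution. The values on $I_1$ and of $\rho_{r_1}$ follow $\mu$ conditioned on $\mathcal H$.

Let $\beta_{\mathcal H}$ be the conditional probability that a uniform test of round $r$ fails. Consistency also gives $\mathbb E[\beta_{\mathcal H}\mathbf 1_{\tau<\infty}]\le\beta$. Put $\Delta=2\eta+(\beta_{\mathcal H}+4\eta)/\epsilon_1$. We claim that
$$\Pr[\mathcal E_1,\ r_1<r\mid\mathcal H]\le8\Delta/\delta_0+\eta+\delta.\tag{17}$$
We may assume $\Delta<1$.

Let $\Pi^*$ give each variable its most likely conditional value. Since $\mathcal H$ is frozen, the variables of a uniform test deviate from $\Pi^*$ with probability at most $4\eta$. Thus $\Pi^*$ fails at most a fraction $\beta_{\mathcal H}+4\eta$ of the tests of round $r$. By (14), its string $Z_r$ is within distance $(\beta_{\mathcal H}+4\eta)/\epsilon_1$ of the encoding of a valid history $h_r^*$. Denote the prefixes and coins of this history by $h_s^*$ and $\rho_s^*$.

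The variable behind a uniform position of $Z_r$ deviates from $\Pi^*$ with probability at most $2\eta$. A uniform position of $Z_r$ therefore differs from the encoding of $h_r^*$ with conditional probability at most $\Delta$. Let $e_s$ and $e_s'$ be the corresponding probabilities within the blocks $Y_s$ and $E(\rho_s)$. Then
$$\sum_{s<r}(e_s+e_s')\le2R\Delta.$$
Given $r_1=s<r$, the event $\mathcal E_1$ implies one of four alternatives.

1. The coin $\rho_s$ differs from $\rho_s^*$. By the distance of the code, this has probability at most $e_s'/\delta_0$.
2. The string $\Pi_{I_1}$ does not fit $h_s^*$. By Markov's inequality, this has probability at most $4e_s/\delta_0$.
3. A member of $\mathcal L_{s,I_1}$ fits $h_s^*$, but $h_s^*\notin\mathcal M_s$. Since $h_s^*$ is determined by $\mathcal H$ and $s$, this has probability at most $\eta$.
4. We have $h_s^*\in\mathcal M_s$ and $\rho_s^*\notin\mathcal B_s$. Then $\rho_s^*\notin\mathrm{Bad}(h_s^*)$, which by Lemma 7(b) holds for at most $\delta R$ indices $s$.

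Averaging over $s$ proves (17).

Combining (15)–(17) gives $\alpha^2\le C_1(\eta+\beta)$ for an absolute constant $C_1>2$. With $\eta=\epsilon^2/C_1$, we obtain
$$\alpha\le\sqrt{\epsilon^2+C_1\beta}\le\epsilon+\frac{C_1}{2\epsilon}\beta,$$
which is (9). ∎

### E. Proof of Lemma 5

Take $q_1,\dots,q_J$ from Lemma 3. Choose a positive integer
$$C_0\ge\max_j\|q_j-\bar q\|_2\cdot\max_{\mathbf d\in\mathbf D}\|\mathbf d\|_2$$
and $\epsilon\in(0,1)$ with $H(\bar q)-3\epsilon C_0\ge\theta_1$. Apply Lemma 4 with $\ell=\lceil\epsilon^{-2}\rceil$.

*Step 1: Coordinates.* Index the coordinates of $z$ by the pairs $(W,b)$, where $W$ is a set of at most $K$ variables and $b$ is an assignment to $W$. Let $n_z$ be the number of pairs and $n_W$ the number of sets. Both are polynomial.

Represent a $K$-local distribution by the vector $\pi^\mu$ with entries $\mu_W(b)/n_W$. These vectors form the intersection of the probability simplex with the subspace $\mathcal S$ defined by the marginalization equations, including those for the empty set.

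For a function $g$ of the variables in $W$, let $[g]$ have the entries $n_Wg(b)$ at $(W,b)$ and zeros elsewhere. Extend this notation term by term to sums. Then $[g]^\top\pi^\mu=\mathbb E_\mu g$. Set $c=C_0\Lambda[\mathrm{viol}]$.

*Step 2: The matrices.* Encode the strings of values on a query as binary vectors of length $O(\log|\varphi|)$, and identify $\{1,\dots,J\}$ with a binary vector space. Let $\omega$ be a uniformly random affine map between these spaces. There are polynomially many such maps. The indices $\omega(b)$ are uniform and pairwise independent.

We call each index $s$ in (10) a *slot*. For $r=1,\dots,R$, list the following slots in order.

- One *probe slot* for each $(I,\omega)$, with
$$G_s\mathbf v=R^{-1}\Pr\nolimits_r(I)\Pr(\omega)\,\big[q_{\omega(\Pi_I)}^\top\mathbf v\big].$$
- One *bet slot* for each $a\in\mathbb F$, with direction $R^{-1}\big[\mathbf 1\{\rho_r=a\}-1/|\mathbb F|\big]$.

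After round $R$, add one *closing slot* for each column of the orthogonal projector onto $\mathcal S^\perp$, with that column as its direction.

A slot with direction $g$ has $G_s\mathbf v=M_sv_1g$, where $v_1$ is the first scalar coordinate of $\mathbf v$ and $M_s$ is a gain. Since $0$ is interior to $\mathcal V$, prescribing the net input allows the controller to add $yg$ for any $|y|$ up to a constant multiple of $M_s$.

Choose the gains of the bet slots to allow $|y|\le C_0$. Let $z'$ be $c$ plus the contribution of all probe and bet slots. There is a polynomial bound $\|z'\|\le\bar z$, valid for all plays and all formulas of the given length. Choose the gains of the closing slots to allow $|y|\le4n_z^2\bar z$. All these data have the required size and dependence on $\varphi$.

*Step 3: True formulas.* Draw independent uniform coins, and let $\Pi$ be the assignment of Lemma 4(a). In the probe slot $(r,I,\omega)$, play a fixed extreme point of $\mathbf D$ that maximizes $q_{\omega(\Pi_I)}^\top\mathbf d$. Play zero in all other slots.

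Pair $z+\alpha c$ with the probability vector $\pi^\Pi$. The probe slots contribute at most one, because their weights sum to one and $H(q_j)\le1$. The closing slots and $c$ contribute zero. The inputs in the bet slots of round $r$ depend only on $\rho_1,\dots,\rho_{r-1}$, so their contribution has mean zero.

For some coin sequence, the pairing is therefore at most one, for all $\alpha$. The smallest coordinate of $z+\alpha c$ is no larger. This proves (a).

*Step 4: False formulas.* In every probe slot, play a maximizer $\bar{\mathbf u}$ of $\bar q^\top\mathbf u$ over $\mathbf U$. After the probe slots of round $r$, define
$$a_{r,I}(b)=\mathbb E_\omega\,(q_{\omega(b)}-\bar q)^\top\mathbf d_{r,I,\omega}.$$
Then
$$\mathbb E_\omega\,q_{\omega(b)}^\top(\bar{\mathbf u}-\mathbf d_{r,I,\omega})\ge H(\bar q)-a_{r,I}(b).$$
The functions $\omega\mapsto q_{\omega(b)}-\bar q$ are pairwise orthogonal. Bessel's inequality gives $\sum_ba_{r,I}(b)^2\le C_0^2$. Hence the list $\mathcal L_{r,I}=\{b:a_{r,I}(b)>\epsilon C_0\}$ has at most $\ell$ members.

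Take $\mathcal B_r$ from Lemma 4(b). In the bet slot for $a\in\mathbb F$, use $y=C_0$ if $a\in\mathcal B_r$ and $y=0$ otherwise. Pointwise,
$$a_{r,I}(\Pi_I)-C_0\mathbf 1\{\rho_r\in\mathcal B_r\}\le\epsilon C_0+C_0\mathbf 1\{\Pi_I\in\mathcal L_{r,I},\ \rho_r\notin\mathcal B_r\}.$$
Using $|\mathcal B_r|\le\epsilon|\mathbb F|$, (9) and the definition of $c$, we obtain
$$z'^\top\pi^\mu\ge H(\bar q)-3\epsilon C_0\ge\theta_1\qquad\text{for every }\mu.$$

Let $\lambda^*=\min_\mu z'^\top\pi^\mu$. By linear programming duality, there is $y^*\in\mathcal S^\perp$ with $(z'+y^*)_i\ge\lambda^*\ge\theta_1$ for all $i$.

To bound $y^*$, let $\pi^0$ represent independent uniform variables. Its entries are at least $n_z^{-2}$, and
$$\sum_i\pi_i^0\,(z_i'+y_i^*-\lambda^*)=z'^\top\pi^0-\lambda^*\le2\bar z.$$
All summands are nonnegative, so $\|y^*\|\le2n_z^2\bar z+2\bar z\le4n_z^2\bar z$. Using the coefficient $y_i^*$ in the $i$th closing slot adds exactly $y^*$. This proves (b). ∎

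### F. Proof of Theorem 2

Choose $\theta<\theta_1<\kappa$ and positive rationals $\varepsilon,\lambda$ such that
$$1+4\varepsilon\le\lambda/e,\qquad\theta\lambda/e\le\theta_1-2\varepsilon.\tag{18}$$
Take the game of Lemma 5. Let $\gamma$ and $\bar v$ be positive integers that bound $\sum_s\|G_s\|$ and $\max\{\|u-d\|:u\in\mathcal U,\ d\in\mathcal D\}$, respectively. All parameters chosen below, and their reciprocals, are polynomially bounded and depend only on $|\varphi|$.

*Step 1: Time grid.* Give each slot an integer duration $\Theta$, and let $t_*=S\Theta$. Divide the slots into cells of length $t_c$, with $1/(pt_c)$ an integer. Label the cells cyclically by $1,\dots,p$. For a signal $g$, let $\langle g\rangle_s\in\mathbb R^{pm}$ stack its averages over the cells of each label in slot $s$. Define
$$\hat z=\sum_sG_s\langle u-d\rangle_s.$$

Fix a positive integer $t_r\ge2b_f/l_f$. Given a sequence $\mathbf d_s=(d_s,\dots,d_s)$ and $d_0=0$, its *ramp signal* moves linearly from $d_{s-1}$ to $d_s$ during the first $t_r$ time units of slot $s$, and is otherwise constant. This signal is admissible. Choose $\Theta\ge t_r$ so that
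$$\|\langle d\rangle_s-\mathbf d_s\|\le2b_fpt_r/\Theta\le\varepsilon/\gamma.\tag{19}$$
If $l_f<\infty$, choose $t_c$ with $(l_f+1)pt_c\le\varepsilon/\gamma$. Otherwise take $t_c=1$.

*Step 2: Storing the input.* Let $a$ be an integer with $at_c$ an integer. Consider a chain of $at_*$ lags, with $\xi_j\in\mathbb R^m$:
$$\dot\xi_1=a(u-d-\xi_1),\qquad\dot\xi_{j+1}=a(\xi_j-\xi_{j+1}),\qquad\xi(0)=0.\tag{20}$$
For inputs in $\mathcal U$, we have $\|\xi\|\le\bar v$ and $\|\dot\xi\|\le2a\bar v$.

Let $\mathsf N_t$ be a Poisson variable with mean $at$. Write a cell as $t_*-\mathcal T$, where $\mathcal T=[t_1,t_1+t_c)$. Solving (20) gives
$$\frac1a\sum_{j:\,(j-1)/a\in\mathcal T}\xi_j(t_*)=\int_0^{t_*}\Pr[\mathsf N_t/a\in\mathcal T]\,(u-d)(t_*-t)\,dt.$$
By Chebyshev's inequality, the probability differs from $\mathbf 1_{\mathcal T}(t)$ by at most $\min\{1,\ t_*/(a\operatorname{dist}(t,\partial\mathcal T)^2)\}$. The integral of this bound is at most $8\sqrt{t_*/a}$. The mean of these $at_c$ lag states thus differs from the cell average of $u-d$ by at most $8\bar v\sqrt{t_*/a}/t_c$.

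Substituting these means into $\hat z$ defines a rational matrix $C$ with $\|C\|\le\gamma$. Choose $a$ so large that
$$\|C\xi(t_*)-\hat z\|\le\varepsilon,\qquad\gamma\bar v/(at_*)\le\varepsilon/2.\tag{21}$$
With $t_0=\min\{\varepsilon/(2a\bar v\gamma),\ t_*/20\}$, we also have
$$\|C\xi(t)-C\xi(t_*)\|\le\varepsilon\quad\text{for }|t-t_*|\le t_0.\tag{22}$$

*Step 3: The instance.* Append the states $\zeta\in\mathbb R^3$ and $\chi\in\mathbb R^{n_z}$, with
$$t_*\dot\zeta_1=-\zeta_1,\quad t_*\dot\zeta_2=\zeta_1-\zeta_2,\quad t_*\dot\zeta_3=\zeta_2-\zeta_3,\quad t_*\dot\chi=-\chi.$$
The initial state $x_0$ has $\xi=0$, $\zeta=(\lambda,0,0)$ and $\chi=3c$. Let $\psi=\zeta_2-M(\zeta_1-2\zeta_2+2\zeta_3)$. Starting from $\alpha x_0$ with $\alpha\in\{1,\theta\}$, and writing $\sigma=t/t_*$, we have
$$\psi(t)=\alpha\lambda e^{-\sigma}\big(\sigma-M(1-\sigma)^2\big),\qquad\chi(t)=3\alpha e^{-\sigma}c.$$
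Thus $\psi\le\alpha\lambda/e$, with equality at $t_*$. For $M\ge1$, we have $\psi\le0$ when $t\ge3t_*$. Choose the integer $M\ge1$ so that
$$\psi(t)\le-\gamma\bar v\quad\text{when }t\le3t_*\text{ and }|t-t_*|\ge t_0.\tag{23}$$
This is possible because $\psi\le\alpha\lambda(e^{-1}-Me^{-3}t_0^2/t_*^2)$ at these times.

The polytope $\mathcal X$ is defined by
$$\psi\le(C\xi+\chi)_i+\varepsilon\quad\text{for all }i,\tag{24}$$
together with a box. The box is chosen to contain every trajectory from $x_0$ or $\theta x_0$ with inputs in $\mathcal U$, for all formulas of the given length.

Finally, divide the state vector by a polynomially large integer so that $L_f\|\dot x\|\le1$ along these trajectories. This rescales $B$, $\mathcal X$ and $x_0$. We continue to write $\xi,\zeta,\chi$ for the unscaled coordinates. If $l_f<\infty$, every admissible $f$ now produces an $(l_f+1)$-Lipschitz signal $d$.

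The matrix $A$ is Hurwitz, and $B$ has full column rank. A chain of $j$ lags with rate $a'$ contributes $j/a'$ to an upper bound on $\int_0^\infty\|e^{At}\|\,dt$, so this integral is at most $5t_*$. The slack $\varepsilon$ in (24) gives a ball of inverse-polynomial radius around the origin inside $\mathcal X$. Assumption 2 therefore holds with $K_x=0$ and a polynomial $\nu$. We take $\nu$ large enough to bound the box and the bit length of $x_0$ as well. Only $x_0$ depends on more than $|\varphi|$.

*Step 4: True formulas.* Suppose a controller is safe from $x_0$. Applied to ramp signals, it defines a rule $\mathbf u_s=\langle u\rangle_s\in\mathbf U$ that depends only on $\mathbf d_1,\dots,\mathbf d_s$. By Lemma 5(a), (19) and (21), some ramp signal and some index $i$ give
$$(C\xi+\chi)_i(t_*)+\varepsilon\le1+3\varepsilon.$$
But $\psi(t_*)=\lambda/e\ge1+4\varepsilon$. Constraint (24) is violated by at least $\varepsilon$, a contradiction.

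*Step 5: False formulas.* Start from $\theta x_0$. Integrals of $d$ over past intervals can be computed from past states and inputs, since $d=u-B^\dagger(\dot x-Ax)$. Let $d_s$ be the average of $d$ over slot $s$, and feed $\mathbf d_s=(d_s,\dots,d_s)$ to the rule of Lemma 5(b). Choose a period $T$ dividing $t_c$, with
$$2b_fT/t_c\le\varepsilon/\gamma,\qquad4ab_fT\gamma\le\varepsilon/2.$$
The controller acts as follows.

- If the rule prescribes $\mathbf u_s$, apply its components in the cells with the corresponding labels. The choice of $t_c$ gives $\|\langle d\rangle_s-\mathbf d_s\|\le\varepsilon/\gamma$. This difference is zero when $p=1$.
- If the rule prescribes a net input, apply its components plus $\bar d$. By (11), each cell average of the net input is wrong by at most $2b_fT/t_c$.
- After $t_*$, apply $u=\bar d$.

These inputs are piecewise constant, so the closed loop is well posed. They lie in $\mathcal U$ because $\mathcal V\oplus\mathcal D\subseteq\mathcal U$ and $0\in\mathcal V$. They also give $\|\hat z-z\|\le\varepsilon$. It remains to check (24).

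For $|t-t_*|\le t_0$, we have $\chi\ge3e^{-1.05}c\ge c$. Lemma 5(b), (21), (22) and (18) yield
$$(C\xi+\chi)_i+\varepsilon\ge\theta_1-2\varepsilon\ge\theta\lambda/e\ge\psi.$$

At all other times $t\le3t_*$, (24) follows from (23), $\|C\xi\|\le\gamma\bar v$ and $\chi\ge0$.

For $t\ge3t_*$, it suffices to show $\|C\xi\|\le\varepsilon$. The impulse response of each $\xi_j$ is a probability density with mean at most $t_*$ and variance at most $t_*/a$. By Chebyshev's inequality, the net input before $t_*$ contributes at most $\bar v/(at_*)$ to $\|\xi_j(t)\|$.

By (11), the net input after $t_*$ has a primitive bounded by $2b_fT$. Integration by parts bounds its contribution to $\xi_1$ by $4ab_fT$, and the later lags do not increase this bound. By (21) and the choice of $T$, we obtain $\|C\xi\|\le\varepsilon$.

Hence $\theta x_0\in\mathcal F^\star$, which proves (5). A certifier of ratio $\theta$ accepts $x_0$ exactly when $\varphi$ is false, and the last assertion follows. ∎

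### G. Proof of Theorem 3

Use as advice the digital controller for the instance associated with $|\varphi|$. A nondeterministic machine computes $x_0$ and guesses, for each slot, zero or a vertex of $\mathcal D$. It then simulates the closed loop under the corresponding ramp signal up to time $t_*$.

At each sample, it computes the state to accuracy $2^{-s_2-2}$ by a fixed procedure that uses only past signals. Rounding gives an admissible measurement. The simulation takes polynomial time. There are polynomially many samples, the forcing is rational and piecewise linear, and the matrix exponentials can be evaluated by Taylor series because $\|A\|t_*$ is polynomial.

The machine stops and accepts if the controller returns anything other than a point of $\mathcal U$. Otherwise, it evaluates (24) at $t_*$ with error at most $\varepsilon/4$, and accepts if the computed violation of some constraint is at least $\varepsilon/2$.

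If $\varphi$ is false, then $\theta x_0\in\mathcal F^\star$. The controller is therefore safe from $x_0$, and no guess is accepted.

If $\varphi$ is true, either some guess produces an invalid input, or the simulation defines a causal rule with values in $\mathbf U$ on all guessed sequences. In the latter case, Step 4 of the preceding proof, which uses only such sequences, gives a guess that violates (24) by at least $\varepsilon$. In both cases, some guess is accepted.

Thus the PSPACE-complete language of true formulas belongs to NP/poly. ∎

### H. Proof of Corollary 1

Given $\theta\ge1$, choose a rational $b\in(0,1)$ with $1/(1-b)>\theta$. Apply the construction of Theorem 2 with $\mathcal U=[-1,1]$, $\mathcal D=[-b,b]$, $L_f=0$ and $l_f=2$, so that $\kappa=1/(1-b)$. Make $d$ an additional state, with
$$\dot d=-d+bw,\qquad d(0)=0,$$
and add the constraint $|d|\le1$. Then $B_u^\top B=0$, the plant is stable, and $\nu$ remains polynomial.

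Every $w$ produces a $2$-Lipschitz signal $d$ in $\mathcal D$, so the proof for false formulas is unchanged. For true formulas, replace the ramp signal by the response to $w=d_s/b$ in slot $s$. This gives $\|\langle d\rangle_s-\mathbf d_s\|\le2bp/\Theta$, so (19) still holds. Hence (5) holds for the modified plant. ∎
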